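# The Price of a Single Ranking in Fairness-Aware Group Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-aware group recommendation chooses $K$ items for $n$ members by trading social welfare against fairness. A system, however, displays one ranking and does not know where the group will stop reading. We study how much is lost when every prefix must be good, for Least Misery fairness and for lists that are long relative to the group.

Under Binary relevance, the optimal worst-case loss against the best list of each length is a factor $\ln n-\ln\ln n+O(1)$, for every trade-off weight. Covering all welfare–fairness Pareto fronts at once costs $(2+o(1))\ln n$. Under Borda relevance the loss is $\Theta(\ln n)$, and it is $(1+o(1))\ln n$ for pure Least Misery. These results hold for lengths at least $Cn\ln^3 n$.

If the goal is to keep a fairness level that is attainable at each length separately, the loss is constant. For lengths much larger than $n$, the optimal fraction over all group sizes is exactly $1-1/e$ under Binary and Borda relevance, and exactly $0.7177\ldots$ for proportionally normalized ratings. One deterministic polynomial-time algorithm attains all these guarantees. The lower bounds are unconditional.

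## 1 INTRODUCTION

A list recommended to a group should be valuable in total and should not neglect any member. Lin et al. [11] made this a problem with two objectives, social welfare and fairness, and sought Pareto-efficient lists by maximizing a weighted sum. Their formulation fixes the list length $K$. In their experiments even the relevance of an item depends on $K$, since it is read from each member's personal Top-$K$ list.

A group may stop reading anywhere. Later work therefore asked for *rank-sensitive* fairness, under which every prefix of the ranking should balance the members' interests [9]. The difficulty is that the best lists of different lengths may be disjoint, while prefixes are nested.

We ask how much welfare and fairness must be given up because of nesting alone. Table 1 gives the answers. The weight $\lambda$ runs from pure fairness ($\lambda=0$) to pure welfare ($\lambda=1$), and

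$$\gamma=\max_{\kappa\ge1}\Big(\frac{1+\ln\kappa}{\kappa}-e^{-\kappa}\Big)\approx0.7177 .$$

**Table 1: The best fraction that one ranking can guarantee on long lists. Constant entries are worst cases over group sizes.**

| Semantic | Fraction of the optimum at every length | Fraction of the common fairness level |
|---|---|---|
| Binary | $1/(\ln n-\ln\ln n+O(1))$ for all $\lambda$ | $1-1/e$ |
| Borda | $\Theta(1/\ln n)$ for all $\lambda$; $(1+o(1))/\ln n$ for $\lambda=0$ | $1-1/e$ |
| Rated-Proportional | at least $1/2$ for all $\lambda$; at most $\gamma$ for $\lambda=0$ | $\gamma$ |
| Rated-Average | at least $\gamma$ for all $\lambda$; at most $\sqrt3/2$ for $\lambda=0$ | not considered |

The choice of relevance semantic thus decides whether all prefixes can be nearly optimal. With fixed ratings, a constant fraction is always available. With the Binary and Borda semantics, no method can guarantee one, whatever its running time. Our algorithm also nearly attains the best possible fraction on each individual instance.

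Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the algorithm and its guarantees. Section 5 constructs the worst-case groups, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Group Recommendation

Lin et al. [11] propose greedy and relaxation heuristics for a fixed length. Kaya et al. [9] introduce rank-sensitive fairness with a greedy algorithm, and Malecek and Peska [12] use ideas from seat apportionment. To our knowledge, these works do not bound the loss against the Least Misery optimum of each length.

In multiwinner voting, nesting is called committee monotonicity [5]. Welfare maximization with Binary relevance is the Bloc rule, which violates it. Our results quantify that violation. Proportional rankings [15] guarantee representation to cohesive subgroups in every prefix, a different benchmark from the optimum of the instance. Maxmin-fair rankings [6] are lotteries that are fair to the individuals being ranked.

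### 2.2 Incremental Optimization

For a monotone submodular objective, the greedy ordering attains $1-1/e$ at every length [13]. For the larger class of accountable objectives, the optimal loss is known to lie between $2.246$ and $2.619$ [2, 4]. Least Misery belongs to neither class. Udwani [16] treats max-min submodular objectives for one given length.

The closest method is that of Chrobak et al. [3], who derive incremental fractional medians from randomized online bidding. We borrow their idea of mixing solutions uniformly on a logarithmic scale. Mixing across scales also appears in simultaneous optimization [7].

Our rounding combines vertex counting, as in [10], with a backward construction of nested sets, as in [8]. Other prefix-rounding results appear in [1, 14]. Our contribution is the analysis of length-dependent utilities and the constructions showing that these mixtures are optimal.

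## 3 RANK-SENSITIVE GROUP RECOMMENDATION MODELING

### 3.1 Individual Utility Modeling

There are $n\ge3$ members and $m$ items. Member $u$ has either a ranking of the items, with item $i$ in position $r_u(i)$, or nonnegative rational ratings $rel(u,i)$ that are not all zero. Let $T_u(K)$ be the sum of the $K$ largest ratings of $u$, and let $rel_{\max}$ be the largest rating. Write $a_+=\max(a,0)$.

**Definition 3.1. Individual Utility:** For $x\in[0,1]^m$, let $U_K(u,x)=\frac1K\sum_i\omega_K(u,i)x_i$, with one of the following weights:

1. Binary: $\omega_K(u,i)=\mathbf 1[r_u(i)\le K]$.
2. Borda: $\omega_K(u,i)=2\big(1-r_u(i)/(K+1)\big)_+$.
3. Rated-Proportional: $\omega_K(u,i)=K\cdot rel(u,i)/T_u(K)$.
4. Rated-Average: $\omega_K(u,i)=rel(u,i)/rel_{\max}$.

The first three are the Proportionality utility of [11], with Borda scores taken from $K$ down to $1$. The fourth is its Average utility. We identify sets with their indicator vectors and write $|x|=\sum_i x_i$. In all four semantics,

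$$\omega_K(u,i)\text{ is nondecreasing in }K. \tag{1}$$

### 3.2 Social Welfare and Fairness Modeling

**Definition 3.2. Objectives:** Let $SW_K(x)=\frac1n\sum_uU_K(u,x)$ and $LM_K(x)=\min_uU_K(u,x)$. For $\lambda\in[0,1]$, let

$$F_K(x)=\lambda\, SW_K(x)+(1-\lambda)\,LM_K(x).$$

The function $F_K$ is monotone, concave and positively homogeneous, and $F_K\le SW_K$. Let $OPT_K$ be its maximum over sets of $K$ items. Let $opt_K\ge OPT_K$ be its maximum over $x\in[0,1]^m$ with $|x|\le K$, attained at $y^K$. This is a linear program.

By (1), $V(K)=K\cdot opt_K$ is nondecreasing. In the first three semantics,

$$1/n\le opt_K\le1, \tag{2}$$

where the lower bound comes from averaging the members' own Top-$K$ sets.

### 3.3 Problem Formulation

An instance includes a range of lengths $K_{\min}\le K\le K_{\max}$, with $K_{\max}\le m$. For a ranking $\sigma$, let $\sigma_K$ be the set of its first $K$ items.

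**Definition 3.3. Rank-Sensitive Guarantees:** With $K$ running over the range:

- $\sigma$ is *$c$-competitive* if $F_K(\sigma_K)\ge c\cdot OPT_K$ for every $K$.
- $\sigma$ *$c$-covers the Pareto fronts* if it is $c$-competitive for both $\lambda=0$ and $\lambda=1$. Equivalently, each $\sigma_K$ has at least $c$ times the welfare and $c$ times the fairness of every $K$-set.
- The *fairness level* of $\sigma$ is $\min_K LM_K(\sigma_K)$. Its benchmark is the *common fairness level* $\rho^*=\min_K\max_{|I|=K}LM_K(I)$.

Short lists must be excluded. Under Rated-Average, give each member one private item of rating $1$, and add a common item of rating $\delta$. Positive fairness at length $n-1$ requires the common item. At length $n$, the ranking then attains only a $\delta$ fraction of the optimum.

## 4 OPTIMIZATION FRAMEWORK FOR ALL LENGTHS

### 4.1 Relaxation and Rounding

A *fractional ranking* is a coordinatewise nondecreasing sequence $x(K)\in[0,1]^m$ with $|x(K)|\le K$. We first show how to round one. No bound on individual ratings is needed.

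**Lemma 4.1.** *Let $x^1\le\dots\le x^J$ lie in $[0,1]^m$, and attach $n$ nonnegative linear functions to each index $j$. In polynomial time one can find sets $S_1\subseteq\dots\subseteq S_J$ such that $|S_j|\le|x^j|+(n+1)j$ and every function attached to $j$ is at least as large on $S_j$ as on $x^j$.*

*Proof.* Let $S_{J+1}$ contain all items, and process $j=J,\dots,1$. Consider the chains $0\le z^1\le\dots\le z^j\le\mathbf 1$ supported on $S_{j+1}$ in which each $z^l$ has the same size and the same $n$ attached values as $x^l$. They form a polytope, which is nonempty for $j=J$. Compute a vertex.

The polytope is a product of one simplex per item, intersected with $(n+1)j$ equations. The vertices of each simplex are integral. Thus an item with a fractional coordinate can move both ways along some direction in its simplex. If there were more than $(n+1)j$ such items, a nonzero combination of these directions would preserve all the equations, which is impossible at a vertex.

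Let $S_j$ be the support of $z^j$. It has the stated size, and $S_j\ge z^j$. The chain $z^1,\dots,z^{j-1}$ shows that the next polytope is nonempty. □

A *goal* consists of a weight $\lambda$ and positive targets $\tau_K$ for which $K\tau_K$ is nondecreasing.

---

**Algorithm 1** Nested Rounding for Group Recommendation

**Input:** an instance, one or two goals, and $0<\varepsilon<1/2$.

1. By linear programming, find a fractional ranking maximizing $c$ subject to $F_K(x(K))\ge c\tau_K$ for all lengths and goals.
2. Set $k_1=K_{\min}$. Let $k_{j+1}$ be the first length at which $K\tau_K$, for some goal, exceeds $1+\varepsilon$ times its value at $k_j$.
3. Apply Lemma 4.1 to the vectors $(1-\varepsilon)x(k_j)$ and the functions $U_{k_j}(u,\cdot)$.
4. Output $S_1$, then $S_2\setminus S_1$, and so on, followed by the remaining items.

---

**Theorem 4.2.** *Suppose that $\tau_K\le R\,\tau_{K_{\min}}$ for all lengths and goals, and that $K_{\min}\ge8n(1+\ln R)/\varepsilon^2$. Then Algorithm 1 outputs, in polynomial time, a ranking with $F_K(\sigma_K)\ge(1-2\varepsilon)c\tau_K$ for all lengths and goals. No ranking achieves a fraction larger than $c$.*

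*Proof.* Put $t=k_j/K_{\min}$. The product of the values $K\tau_K$ over the goals grows by a factor at least $1+\varepsilon$ between checkpoints. Hence

$$j\le1+\frac4\varepsilon\ln(Rt)\le\frac4\varepsilon(1+\ln R)\,t .$$

This gives $(n+1)j\le\varepsilon k_j$, so $|S_j|\le k_j$. If $k_j$ is the last checkpoint not exceeding $K$, then $S_j\subseteq\sigma_K$, and (1) gives

$$KF_K(\sigma_K)\ge k_jF_{k_j}(S_j)\ge(1-\varepsilon)c\,k_j\tau_{k_j}\ge\frac{1-\varepsilon}{1+\varepsilon}\,cK\tau_K .$$

Finally, every ranking is feasible in Step 1. □

It remains to exhibit good fractional rankings. We use the following mixture.

**Lemma 4.3.** *Let $z(v)\in[0,1]^m$ be piecewise continuous for $v>0$, and let $\kappa>0$. Define, coordinatewise,*

$$X(a)=\min\Big\{1,\ \frac1\kappa\int_0^a z(v)\frac{dv}v\Big\}.$$

*Then $X$ is nondecreasing, and*

$$|X(a)|\le\frac1\kappa\int_0^a|z(v)|\frac{dv}v,\qquad F_K(X(a))\ge\frac1\kappa\int_{ae^{-\kappa}}^aF_K(z(v))\frac{dv}v .$$

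*Proof.* The first two claims are immediate. The measure $dv/(\kappa v)$ has mass one on $[ae^{-\kappa},a]$. The average of $z$ over this interval lies in $[0,1]^m$, and is therefore at most $X(a)$. Apply monotonicity and Jensen's inequality. □

### 4.2 Logarithmic Guarantees

Under Binary and Borda relevance, the optimum can grow quickly with the length. The next lemma bounds this growth.

**Lemma 4.4.** *Under Binary or Borda relevance,*

$$\sum_{s=1}^K\ln\frac{V(K)}{V(s)}\le(\ln n-\ln\ln n+3)K .$$

*Proof.* Put $\rho=opt_K$. In both semantics $\sum_i\omega_K(u,i)=K$. By (1), passing from length $K$ to $s\le K$ lowers a member's total weight on $y^K$ by at most $K-s$. Since $(s/K)y^K$ is feasible at length $s$,

$$V(s)\ge\frac sK\big(\rho K-(K-s)\big).$$

Thus $V(s)\ge V(K)/4$ when $s\ge(1-\rho/2)K$. For smaller $s$, (2) gives $V(K)/V(s)\le n\rho K/s$. As $\sum_{s\le K}\ln(K/s)\le K$, the sum is at most

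$$K\big[\ln4+1+(1-\rho/2)\ln(n\rho)\big].$$

To finish, use $\ln\rho-\frac\rho2\ln n\le\ln2-1-\ln\ln n$ and $\frac\rho2\ln\frac1\rho\le\frac1{2e}$. □

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Under Binary or Borda relevance, if $K_{\min}\ge Cn\ln^3n$, then Algorithm 1 finds a $1/(\ln n-\ln\ln n+6)$-competitive ranking for any given $\lambda$. It also finds a ranking that covers the Pareto fronts with half this fraction.*

*Proof.* Let $D=\ln n-\ln\ln n+4$. Put $z(v)=(v/V(1))\,y^1$ for $v\le V(1)$, and $z(v)=y^s$ for $V(s-1)<v\le V(s)$. Apply Lemma 4.3 with $\kappa=D$, and let $x(K)=X(V(K))$. Summation by parts gives

$$D|x(K)|\le1+\sum_{s=2}^Ks\ln\frac{V(s)}{V(s-1)}=1+\ln\frac{V(K)}{V(1)}+\sum_{s=1}^{K}\ln\frac{V(K)}{V(s)} .$$

The first two terms total at most $1+\ln(nK)\le K$. By Lemma 4.4, $|x(K)|\le K$.

By (1), $KF_K(z(v))\ge v$ for $v\le V(K)$. Therefore

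$$F_K(x(K))\ge\frac{1-e^{-D}}D\,opt_K\ge\frac{opt_K}{D+1}.$$

Apply Theorem 4.2 with $\tau_K=opt_K$, $R=n$ and $\varepsilon=1/\lceil2D+4\rceil$. The resulting fraction is at least $1/(D+2)$. For the last claim, average the fractional rankings for $\lambda=0$ and $\lambda=1$, and use both goals. □

### 4.3 Constant Guarantees

**Theorem 4.6.** *Let $0<\varepsilon<1/2$ and $K_{\min}\ge8n/\varepsilon^2$. Algorithm 1 finds:*

*(a) a ranking of fairness level at least $(1-1/e-2\varepsilon)\rho^*$, under Binary or Borda relevance;*

*(b) a ranking of fairness level at least $(\gamma-2\varepsilon)\rho^*$, under Rated-Proportional;*

*(c) a $(\gamma-2\varepsilon)$-competitive ranking for any given $\lambda$, under Rated-Average.*

*If $K_{\min}\ge Cn\ln n$ for a suitable absolute constant $C$, it also finds:*

*(d) a $\frac12$-competitive ranking for any given $\lambda$, under Rated-Proportional.*

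*Proof.* Let $z(0)=0$ and $z(K)=y^K$ for $K$ in the range. Interpolate linearly, and keep $z$ constant after $K_{\max}$. Then $|z(s)|\le s$. By Lemma 4.3, $x(K)=X(\kappa K)$ is a fractional ranking for every $\kappa>0$.

We bound $F_K(z(s))$ at the interpolation nodes. Each bound is linear or convex on either side of $s=K$, and nonincreasing for $s\ge K$. It therefore extends to all $s$ by concavity of $F_K$.

(a) Take $\lambda=0$ and $\rho=\min_Kopt_K\ge\rho^*$. By (1), $F_K(z(s))\ge\rho s/K$ for $s\le K$. With $\kappa=1$, Lemma 4.3 gives $F_K(x(K))\ge(1-1/e)\rho$.

(b) Here $U_K(u,x)$ is also nonincreasing in $K$. Hence $F_K(z(s))\ge\rho\min(s/K,1)$. For $\kappa\ge1$, the resulting fraction is

$$\frac1\kappa\int_{\kappa e^{-\kappa}}^{\kappa}\min(t,1)\frac{dt}t=\frac{1+\ln\kappa}\kappa-e^{-\kappa},$$

whose maximum is $\gamma$.

(c) The weights do not depend on $K$. Thus $V(K)$ is nondecreasing and, by scaling solutions down, $opt_K$ is nonincreasing. It follows that $F_K(z(s))\ge opt_K\min(s/K,1)$, and the same integral applies.

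In these three cases, apply Theorem 4.2 with $R=1$. The targets are $\rho$ in (a) and (b), and $opt_K$ in (c).

(d) For $s\le K$, the vector $(s/K)y^K$ shows that $opt_s\ge(s/K)opt_K$. By (1), $F_K(y^s)\ge(s/K)^2opt_K$. For $s\ge K$, we have $F_K(y^s)\ge opt_s\ge(K/s)opt_K$. With $\kappa=3/2$, the fraction is

$$\frac1\kappa\Big(1-\frac1\kappa+\frac{1-\kappa^2e^{-2\kappa}}2\Big)>0.518 .$$

Apply Theorem 4.2 with $R=n$ and $\varepsilon=0.01$. □

## 5 WORST-CASE EVALUATION

### 5.1 Instance Settings

Each instance has distinguished lengths $K_1<\dots<K_J$ and disjoint blocks of items $B_1,\dots,B_J$. Their sizes are proportional to an integer $Q$, chosen so that all counts are integral. We may take $Q$ arbitrarily large, so the bounds hold for arbitrarily long lists.

A block has *popularity* $a$ in a set of $L$ members if it is split into $L$ equal parts and member $t$ *likes* parts $t,\dots,t+a-1$ modulo $L$. Each item is then liked by $a$ members, and each member likes a fraction $a/L$ of the block.

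When we specify a member's ranking, unspecified positions up to $K_J$ hold items private to that member. All other items come after position $K_J$.

**The class layout.** There are $J$ classes of $L$ members, and $1-K_{i-1}/K_i\ge\Delta$ for $i\ge2$. A member of class $j$ ranks first the items it likes in $B_1,\dots,B_j$ and in an optional extra block $E$. For $i>j$, it *defers* the items it likes in $B_i$ to the positions immediately after $K_{i-1}$.

Let $\bar\omega=1$ for Binary and $\bar\omega=2$ for Borda. If nobody likes more than $\varepsilon\Delta K_1/2$ items, then Definition 3.1 gives:

- every weight is at most $\bar\omega$;
- items ranked first have weight at least $(1-\varepsilon)\bar\omega$ at every length $K\ge K_1$;
- for class $j$, deferred items of $B_i$ have weight $0$ at $K_j$ and at least $\Delta\bar\omega/2$ at $K_i$.

**A summation bound.** Let $0<a_1<\dots<a_J$, let $H=\sum_{j<J}(1-a_j/a_{j+1})$, and let $\alpha\ge0$. Then

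$$\sum_{i\le j}z_ia_i\ge\alpha a_j-\beta\ \text{ for all }j\quad\Longrightarrow\quad\sum_iz_i\ge\alpha H-\beta/a_1. \tag{3}$$

To see this, multiply inequality $j$ by $1/a_j-1/a_{j+1}$, with $1/a_{J+1}=0$, and add.

### 5.2 Optimality of the Logarithmic Guarantees

**Theorem 5.1.** *For all large $n$, there are instances with arbitrarily large $K_{\min}$ for which:*

*(a) under Binary relevance and any $\lambda$, every $c$-competitive ranking has $1/c\ge\ln n-\ln\ln n-O(1)$;*

*(b) under Binary relevance, every ranking that $c$-covers the Pareto fronts has $1/c\ge(2-o(1))\ln n$;*

*(c) under Borda relevance and any $\lambda$, every $c$-competitive ranking has $1/c=\Omega(\ln n)$;*

*(d) under Borda relevance and $\lambda=0$, every $c$-competitive ranking has $1/c\ge(1-o(1))\ln n$.*

*Proof.* Every block has $Q$ items, the range is $[K_1,K_J]$, and $z_i=|\sigma_{K_J}\cap B_i|/Q$.

We first choose popularities. Given $A>1$, set $a_1=1$ and $a_{j+1}=\lceil a_j(1+\sqrt{a_j/A})\rceil$, stopping at the first $a_J\ge A$. Then $a_{j+1}\le2a_j$. Put $d_j=a_{j+1}-a_j$. Comparison with integrals over $[1,2A]$ gives

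$$\sum_{j<J}a_j\le\sum_{j<J}d_j\sqrt{A/a_j}=O(A),\qquad \sum_{j<J}\Big(\frac{d_j}{a_j}\Big)^2\le\sum_{j<J}d_j\Big(\frac1{\sqrt{a_jA}}+\frac1{a_j^2}\Big)=O(1).$$

Since $t/(1+t)\ge\ln(1+t)-t^2$ for $t\ge0$, we obtain

$$\sum_{j\le J}a_j=O(A),\qquad H\ge\ln A-O(1). \tag{4}$$

(a) Take $A=n/\ln n$, and give $B_j$ popularity $a_j$ in the whole group. Each member ranks $Q$ private items first, then its liked items in $B_1,B_2,\dots$, in that order. Put $K_j=Q(1+\sum_{i\le j}a_i/n)$. Count private items in $z_1$, since they also have popularity one.

At length $K_j$, block $B_j$ gives every member total weight $a_jQ/n$. The mean weight of $\sigma_{K_j}$ is at most $(Q/n)\sum_{i\le j}z_ia_i$. Since $F_K\le SW_K$, competitiveness forces $\sum_{i\le j}z_ia_i\ge ca_j$. By (3) and (4),

$$c\,(\ln n-\ln\ln n-O(1))\le K_J/Q=1+O(1/\ln n).$$

(b) Take $A=n/\ln^3n$, $M=\lceil\ln^2n\rceil$ and $L=\lfloor n/2\rfloor$. In one set of $L$ members, give $B_j$ popularity $a_j$. In another, give a new block $B'_j$ popularity $Ma_j$. If $n$ is odd, duplicate a member of the first set.

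Put $K_j=Q(1+M\sum_{i\le j}a_i/L)$ for $j\ge0$, so $K_J=(1+o(1))Q$. Members place their liked items with index $j$ immediately after $K_{j-1}$. Define $z'_i$ for $B'_i$ as above, and count the first set's private items in $z_1$.

Take a $1/M$ fraction of each part of $B'_j$ and a $1-1/M$ fraction of each part of $B_j$. At length $K_j$, this gives everyone weight at least $(1-1/M)a_jQ/L$. Fairness to the first set therefore forces

$$\sum_{i\le j}z_ia_i\ge(c-1/M)a_j .$$

Block $B'_j$ has total weight $Ma_jQ$ over the group. Items of $\sigma_{K_j}$ outside the primed blocks contribute at most $2a_jK_j\le4a_jQ$. Welfare therefore forces

$$\sum_{i\le j}z'_ia_i\ge(c-4/M)a_j .$$

If $c<4/M$, we are done. Otherwise (3) gives $(2c-5/M)H\le1+o(1)$, and $H\ge(1-o(1))\ln n$.

(c) Let $J=\lfloor\frac12\log_4n\rfloor$ and $K_j=Q(1+j/J)$ for $j\ge0$. Give $B_j$ popularity $J4^j$ in the whole group. Each member likes at most $Q/(2J)$ of its items and places them immediately after $K_{j-1}$.

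Use the unnormalized scores $(K_j+1-r_u(i))_+$. Block $B_j$ gives each member at least $4^jQ^2/(2n)$. Summed over members, a private item scores at most $2Q$, and an item of $B_i$ with $i\le j$ scores at most $4^i(j-i+1)Q$. Hence

$$4+\sum_{i\le j}z_i4^i(j-i+1)\ge c\,4^j/2 .$$

Divide by $4^j$ and sum over $j$. Since $\sum_iz_i\le2$, we get $cJ/2\le4/3+32/9$.

(d) Fix a rational $\varepsilon\in(0,1)$, and use the class layout with

$$J=\Big\lfloor\frac{(1-\varepsilon)\ln n}{\ln(1+\varepsilon)}\Big\rfloor,\quad L=\lfloor n/J\rfloor,\quad K_j=Q(1+\varepsilon j/J),\quad\Delta=\frac\varepsilon{2J}.$$

Leftover members duplicate existing ones. Now let $a_i=\lceil n^{\varepsilon/2}(1+\varepsilon)^i\rceil$. Give $B_i$ popularity $a_i$ in each class $j\ge i$, and popularity $\lceil2/\Delta\rceil a_i$ in each class $j<i$. Each member likes at most $Qn^{-\varepsilon/2}(\ln n)^{O(1)}$ items, so the layout applies for large $n$.

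At length $K_j$, block $B_j$ gives everyone weight at least $(1-\varepsilon)\bar\omega a_jQ/L$. The total weight of $\sigma_{K_j}$ in class $j$ is at most $\bar\omega Q(2+\sum_{i\le j}z_ia_i)$. By (3),

$$1+\varepsilon\ge c(1-\varepsilon)H-2/a_1,\qquad H\ge(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}\ln n .$$

Since $\varepsilon$ is arbitrary, the claim follows. □

### 5.3 Optimality of the Constant Guarantees

The remaining instances contain a small block $E$ that gives each class a head start. Every good list reuses $E$, and its other items supply only what the head start leaves missing. A ranking collects $E$ just once. The next lemma measures the resulting loss.

**Lemma 5.2.** *Let $K_j=Qr^j$ with $r>1$, and let $g_d\ge0$ for $d\in\mathbb Z$. Suppose that $\phi_1,\dots,\phi_J$ are nonnegative additive set functions such that $\phi_j(E)\le b$, each item of $B_i$ has value at most $g_{i-j}/K_i$ under $\phi_j$, and each remaining item has value at most $\varepsilon/K_j$. Then every ranking has an index $j\in\{2,\dots,J\}$ with*

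$$\phi_j(\sigma_{K_j})\le b+\varepsilon+\Big(1-\frac1r+\frac1{J-1}\Big)\Gamma,\qquad\Gamma=\sup_d\ r^{-d}\sum_{t\le d}g_t .$$

*Proof.* Let $K_l$ be the first distinguished length that reaches a given position. An item of $B_i$ in that position contributes at most

$$\frac1{K_i}\sum_{j\ge l}g_{i-j}\le\frac\Gamma{K_l}$$

to $\sum_j\phi_j(\sigma_{K_j})$. The sum of $1/K_l$ over the first $K_J$ positions is $1+(J-1)(1-1/r)$. All other items contribute at most $b+\varepsilon$ per index. Average over $j=2,\dots,J$. □

**Theorem 5.3.** *For every $\delta>0$ and each case below, there are a group size and instances with arbitrarily large $K_{\min}$ such that:*

*(a) under Binary or Borda relevance, every ranking has fairness level at most $(1-1/e+\delta)\rho^*$;*

*(b) under Rated-Proportional, every ranking has fairness level at most $(\gamma+\delta)\rho^*$;*

*(c) under Rated-Average with $\lambda=0$, no ranking is $(\sqrt3/2+\delta)$-competitive.*

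*Proof.* Let $|B_j|=K_j=Qr^j$, and take the range $[K_2,K_J]$. All parameters are rational.

For (a), put $h(t)=t\cdot\mathbf 1[t\le1]$. For (b), put $h(t)=\min(t,1)$. Fix $b\in(0,1)$, $r>1$, $\varepsilon\in(0,1)$ and $J\ge3$. Then choose $\rho$ small, $L$ large and suitably divisible, and $Q$ large. We construct $J$ classes of $L$ members with two properties:

- **(P1)** For $i<J$, the set $E\cup B_i$ has at most $K_{i+1}$ items and gives every member $U_{K_i}\ge(1-\varepsilon)\rho$.
- **(P2)** The average of $U_{K_j}/\rho$ over class $j$ satisfies the hypotheses on $\phi_j$ in Lemma 5.2, with $g_d=(h(r^d)-b)_+$.

*Construction for (a).* Use the class layout with $\Delta=1-1/r$, and put $\rho'=\rho/\bar\omega$. Block $E$ has $b\rho'K_J$ items, and every member of class $j$ likes the first $b\rho'K_j$ of them. Choose popularities so that such a member likes $\rho'(K_i-bK_j)_+$ items of $B_i$ if $i\le j$, and $2\rho'K_i/\Delta$ items if $i>j$.

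For small $\rho$, the layout applies and $|E|\le K_2-K_1$. Its weight bounds give (P1), and they give (P2) for $E$ and the blocks. A private item has value at most $2/(L\rho K_j)\le\varepsilon/K_j$.

*Construction for (b).* A member $u$ of class $j$ has $K_j$ private items of rating $1$. Block $E$ is a single item, which $u$ rates $b\rho K_j$. Each item of $B_i$ has rating $\rho K_jg_{i-j}/K_i$, and all other ratings are zero.

The nonprivate ratings of $u$ total at most $(J+1)\rho K_j$. For small $\rho$, therefore,

$$\min(K_i,K_j)\le T_u(K_i)\le(1+\varepsilon)\min(K_i,K_j).$$

The set $E\cup B_i$ has total rating at least $\rho\min(K_i,K_j)$, which gives (P1). The bounds $T_u(K_j)\ge K_j$ and $L\ge1/(\varepsilon\rho)$ give (P2).

*Evaluation.* If $K_{i+1}\le K\le K_{i+2}$, then $E\cup B_i$ fits in a list of length $K$. By (P1) and (1), $\rho^*\ge(1-\varepsilon)\rho/r^2$. By (P2), every fairness level is at most $\rho$ times the bound in Lemma 5.2. Letting $J\to\infty$ and $\varepsilon\to0$, it remains to bound $b+(1-1/r)\Gamma$ as $r\to1$.

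In (a), the supremum defining $\Gamma$ is attained at some $d\le0$. Compare the sum with an integral, using $1-1/r\le\ln r$ and the monotonicity of $(t-b)_+$ and $(t-b)_+/t$. This gives

$$(1-1/r)\Gamma\le\int_0^r(t-b)_+\frac{dt}t\ \longrightarrow\ 1-b+b\ln b .$$

Letting $b\to1/e$ proves (a).

In (b), the same comparison gives

$$(1-1/r)\Gamma\le r\sup_{\kappa>0}\frac1\kappa\int_0^\kappa(\min(t,1)-b)_+\frac{dt}t .$$

The expression under the supremum is nondecreasing for $\kappa\le1$. For $\kappa\ge1$, it equals $[1-b+b\ln b+(1-b)\ln\kappa]/\kappa$. Its maximum is $(1-b)/\kappa_b$, where $\ln\kappa_b=-b\ln b/(1-b)$.

Let $\kappa$ attain the maximum defining $\gamma$. It is an interior maximum, so $\ln\kappa=\kappa^2e^{-\kappa}$. For $b=\kappa e^{-\kappa}$, we have $\ln\kappa=\kappa b$ and $\ln b=-\kappa(1-b)$. Hence $\kappa_b=\kappa$, and

$$b+\frac{1-b}{\kappa}=\frac{1+\ln\kappa}\kappa-e^{-\kappa}=\gamma .$$

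Approximating this $b$ by rationals proves (b).

(c) Fix $q>1$, let $r=q+2$, and take $J$ members. Member $j$ rates the single item of $E$ as $q^{j-1}$, and each item of $B_i$ as $(q^i-q^{j-1})_+/K_i$. The set $E$ together with $K_i-1$ items of $B_i$ gives everyone total rating at least $(1-1/K_i)q^i$.

Let $\phi_j$ be the total rating of member $j$ divided by $q^j$. Lemma 5.2 applies with $b=1/q$, $\varepsilon=0$ and $g_d=(q^d-1/q)_+$. We have $g_d=0$ for $d<0$, and $g_{d+1}\le(q+1)g_d$ for $d\ge0$. From $d=0$ onward, the partial sums therefore grow by a factor at most $r$, so $\Gamma=1-1/q$.

As $J$ and $Q$ grow, the resulting bound on competitiveness tends to

$$\frac1q+\Big(1-\frac1{q+2}\Big)\Big(1-\frac1q\Big)=1-\frac{q-1}{q(q+2)} .$$

This tends to $\sqrt3/2$ as $q\to1+\sqrt3$. □

## 6 CONCLUSION

We have determined how the cost of a single ranking depends on the relevance semantic, for Least Misery fairness on long lists. Competing with the optimum of every length costs a logarithmic factor under Binary and Borda relevance, and a constant factor with fixed ratings. For a common fairness level, the exact fractions are $1-1/e$ under Binary and Borda relevance and $\gamma$ under Rated-Proportional. One linear program followed by nested rounding attains these bounds.

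Some constants remain open: the leading Borda constant for $\lambda>0$, and the exact competitive fractions for the two rated semantics. We conjecture that the Rated-Average fraction for $\lambda=0$ is $\sqrt3/2$, but prove only that it lies in $[\gamma,\sqrt3/2]$. Our analysis uses monotonicity, so it does not cover the Variance, Jain and Min-Max Ratio measures of [11].
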